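\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\KL{\mathrm{KL}}
\def\FDP{\mathrm{FDP}}
\def\FDR{\mathrm{FDR}}
\def\Th{\boldsymbol{\Theta}}
\def\bXi{\boldsymbol{\Xi}}
\def\Om{\boldsymbol{\Omega}}
\def\Ga{\boldsymbol{\Gamma}}
\def\Si{\boldsymbol{\Sigma}}
\def\Ps{\boldsymbol{\Psi}}
\def\K{\mathbf{K}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\I{\mathbf{I}}
\def\e{\mathbf{e}}
\def\cE{\mathcal{E}}
\def\hE{\widehat{\mathcal{E}}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}

\begin{document}

\begin{center}
{\Large\bf Graph Estimation for Matrix-variate Gaussian Data\\[4pt] When the Kronecker Structure May Fail}
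\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
If the precision matrix of a $p\times q$ Gaussian matrix is a Kronecker product, its graph can be estimated with false discovery rate (FDR) control from a fixed number $n$ of observations. We determine how many observations are needed if the FDR guarantee must remain true when the Kronecker assumption is false. Suppose that level $\alpha$ is required at all well-conditioned precision matrices with at most $D$ nonzero entries per row, and that power is wanted at a bounded-degree Kronecker model with $r$ edges of size $\kappa$. For small $\kappa$ and small $\alpha\ge r^{-1/2}$ the answer is, up to constants,
\[
\frac{D}{\kappa}\log\Big(1+\frac{\sqrt{pq/r}}{\alpha D}\Big)+\frac{1}{\alpha\kappa^{2}\sqrt r}.
\]
The lower bound holds at every such model, and a polynomial-time procedure attains it once $p$ and $q$ are large. For $r\asymp pq$ and bounded $D$ the order is $\kappa^{-1}\log(1/\alpha)$, free of the dimension, whereas learning an unstructured graph takes $\kappa^{-2}\log(pq)$ observations. For fixed $n$ there is a phase transition at distance $\sqrt\kappa$ from the Kronecker model. Below it, four observations give FDR control and power tending to one. Above it, any consistent procedure can be made to report edges that are nearly all false.
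\end{quotation}

\section{Introduction}

Many experiments record a whole matrix on each subject: channels by time points in electroencephalography, genes by tissues in expression studies, or variables by locations in climatology. The number $n$ of subjects is usually tiny compared with the number $N=pq$ of entries. One would nevertheless like to know which pairs of entries are conditionally dependent, and to know that most of the reported pairs are real.

Let $\X$ be a $p\times q$ Gaussian matrix and let $\Th=(\theta_{uv})$ be the $N\times N$ precision matrix of $\mathrm{vec}(\X')$. The edges of its \emph{conditional independence graph} are the pairs of entries $u\neq v$ with $\theta_{uv}\ne0$. The matrix-variate Gaussian graphical model assumes that $\Th=\Om\otimes\Ga$ for a sparse row factor $\Om$ and a sparse column factor $\Ga$. Estimators for this model are studied by \citet{LT12}, \citet{YL12}, \citet{Z14}, \citet{SK25} and \citet{KP26}. Multiple testing procedures, many of them building on \citet{L13}, are given by \citet{XL17}, \citet{CL19}, \citet{Lyu20} and \citet{Liu24}.

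Our starting point is the work of \citet{CL19}, which treats the graph on all $N$ entries. They show that its false discovery proportion can be controlled with $n$ fixed, and that partial correlations of order $n^{-1}\{\log p\log q/(pq)\}^{1/2}$ can be detected. Without structure, recovering a graph with edges of size $\kappa$ needs $n\gtrsim\kappa^{-2}\log N$ \citep{WWR10}. The whole gain comes from the Kronecker assumption, which is unlikely to hold exactly. Chen and Liu close by asking about covariances that are only near a Kronecker product. Tests of separability are available \citep{APT17,MMR26,VM26}, but passing such a test does not by itself bound the number of false edges.

The goal of this paper is to find out how much of the gain can be kept when the Kronecker form is used only as a working model. We call a procedure \emph{honest} if its FDR is at most $\alpha$ at every well-conditioned $\Th$ with at most $D$ nonzero entries per row, Kronecker or not. The value $D=N$ is allowed and imposes no sparsity. We ask how large $n$ must be for an honest procedure to find the edges when the working model is right.

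A small example shows the difficulty. Let $X_u$ and $X_v$ have correlation $\kappa$, and let $X_w$ be independent of both. Now give $X_w$ correlation $\sqrt\kappa$ with each of them. The laws of $(X_u,X_v)$ and of $X_w$ are unchanged, but the edge $uv$ has disappeared. If every edge has its own $w$, hidden somewhere in the matrix, then a few observations cannot locate any of them. This suggests that honesty requires $n$ to grow with $N$. It does not, because hidden entries can be counted long before they can be located. The answer to our question is
\begin{equation}\label{eq:nstar}
n_*(r)=\frac{D}{\kappa}\log\Big(1+\frac{\sqrt{N/r}}{\alpha D}\Big)+\frac{1}{\alpha\kappa^{2}\sqrt r},
\end{equation}
where $r$ is the number of edges. Our results are as follows.

\begin{enumerate}
\item We construct a polynomial-time procedure that is honest in finite samples (Theorem \ref{th:fdr}). For large $p$ and $q$, at or near a sparse Kronecker model, it finds all edges of size at least $\kappa$ once $n\ge Cn_*(r)$ (Theorem \ref{th:power}).

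\item If $n\le cn_*(r)$, no honest procedure finds more than a small multiple of $r$ edges of size at most $\kappa$ (Theorem \ref{th:lower}). This holds at \emph{every} well-conditioned model of bounded degree. The two bounds match in all of $N,r,\kappa,\alpha$ and $D$. When $r\asymp N$, the required sample size is of order $\kappa^{-1}\log(1/\alpha)$ for bounded $D$ and $(\alpha\kappa)^{-1}$ for $D=N$. Thus honesty costs the entire factor $(pq)^{-1/2}$ in the detection boundary of \citet{CL19}. Yet edges of size $1/n$ can still be certified, far below the noise level $n^{-1/2}$ of a single edge.

\item For fixed $n$ we determine how near to a Kronecker product the truth must be assumed to lie (Theorem \ref{th:fixed}). The critical distance in spectral norm is of order $\sqrt\kappa$, much larger than the edges themselves.

\item The main tool for the upper bound is an inequality for sample correlations (Proposition \ref{prop:var}). Under a bound on the condition number alone, a sum of arbitrary functions of sample correlations has at most a constant times the variance it would have if they were independent.
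\end{enumerate}

The closest earlier result concerns a single entry of $\Th$. \citet{RSZZ15} obtained the minimax rate $\max\{n^{-1/2},D\log N/n\}$, which is what \eqref{eq:nstar} gives formally for $r=1$, fixed $\alpha$ and small $D$. Our lower bound adapts their device of a hidden sparse row, and applies it to many edges at once while keeping the degree bounded. Related detection boundaries for one regression are in \citet{VV10} and \citet{ITV10}. It is known that a covariance matrix can be tested against distant alternatives with $n$ free of the dimension \citep{CM13}, and that a hidden matching is hard to detect in the broken sample problem \citep{BH05}. Our statistic $T$ is akin to higher criticism \citep{DJ04} and to correlation screening \citep{HR11}. These works do not address the false discoveries of a fitted graph.

\section{Notations and Organization of the paper}

We observe \emph{i.i.d.} Gaussian matrices $\X^{(1)},\ldots,\X^{(n)}$ with an unknown mean and precision matrix $\Th$, and write $\bXi=\Th^{-1}$. Entries are indexed by $u,v,w\in[N]$, and $uv$ denotes an unordered pair of distinct entries. Put $\cE(\Th)=\{uv:\theta_{uv}\neq0\}$ and $\cE_\kappa(\Th)=\{uv:|\theta_{uv}|\ge\kappa\}$. For a reported set $\hE$ of pairs,
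\[
\FDP=\frac{|\hE\setminus\cE(\Th)|}{\max(|\hE|,1)},\qquad \FDR=\E(\FDP).
\]
We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for entrywise norms, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, $\mathbf A_u$ for column $u$ of $\mathbf A$, and $\e_u$ for a coordinate vector.

Let $\cP(D,M)$ be the set of symmetric $N\times N$ matrices with at most $D$ nonzero entries per row and all eigenvalues in $[1/M,M]$. Fix an integer $d\ge2$ and a number $M>2$. The working model is
\[
\cK=\{\Om\otimes\Ga:\ \Om\in\R^{p\times p},\ \Ga\in\R^{q\times q}\text{ positive definite}\}\cap\cP(d,M/2),
\]
and honesty is required on $\cP(D,M)$. Throughout, $\alpha,\kappa\in(0,1]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $M$ and may vary between occurrences.

Section \ref{sec:method} describes the procedure, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the supplementary material that follows.

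\section{Methodology}\label{sec:method}

Let $n\ge4$. An orthogonal transformation of the sample removes the mean and leaves $n-1$ \emph{i.i.d.} centered matrices $\Y^{(k)}$ with precision matrix $\Th$. We use $n_1=\lfloor (n-1)/2\rfloor$ of them to compute a candidate $\K=(K_{uv})$ for $\Th$, and keep the other $n_2\ge2$ to check it. The candidate is \emph{admissible} if it is symmetric, has at most $d^2$ nonzero entries per row, and satisfies $|\K|_\infty\le M$ and $\min_uK_{uu}\ge1/M$. The proposed edges are
\[
R=\{uv:|K_{uv}|\ge\kappa/2\},\qquad r=|R|.
\]
Let $I$ be the set of their endpoints. For admissible $\K$ we have $r\le d^2N$.

\subsection{Construction of test statistics}

Take $m$ of the reserved observations, where $2\le m\le n_2$, and label them $1,\ldots,m$. Let $Y_w\in\R^m$ collect their values at entry $w$, and define the residuals
\[
\varepsilon_u=\sum_{v}K_{uv}Y_v\in\R^m .
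\]
If $\K=\Th$, then in each observation $\Cov(\varepsilon_u,\varepsilon_v)=K_{uv}$, $\Cov(\varepsilon_u,Y_u)=1$, and $\varepsilon_u$ is independent of $Y_w$ for $w\ne u$. We check the first two properties along the proposed edges, and the third across the whole matrix.

For the first check, define $\zeta^{(k)}\in\R^R$ and the statistic $Q$ by
\begin{equation}\label{eq:Q}
\zeta^{(k)}_{uv}=\varepsilon_{uk}\varepsilon_{vk}-K_{uv}(\varepsilon_{uk}Y_{uk}+\varepsilon_{vk}Y_{vk}-1),\qquad
Q=\frac1{m(m-1)}\sum_{k\ne l}\langle\zeta^{(k)},\zeta^{(l)}\rangle .
\end{equation}
The correction term in $\zeta^{(k)}$ is modeled on the one in \citet{L13}.

The statistic $Q$ does not see the example of the introduction. For the second check, let $\hat\rho_{uw}=\langle\varepsilon_u,Y_w\rangle/(|\varepsilon_u|_2|Y_w|_2)$. For a truncation level $L\ge2$, put
\begin{equation}\label{eq:T}
g(y)=\min\{e^{my^2/8},L\},\qquad T=\sum_{u\in I}\sum_{w\ne u}\{g(\hat\rho_{uw})-g_0\}.
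\end{equation}
Here $g_0$ is the mean of $g$ at the first coordinate of a uniform unit vector in $\R^m$, so that uncorrelated pairs contribute mean zero. The sum has order $rN$ terms, and its noise is of order $\sqrt{rN}$. When $r\asymp N$, this is a bounded amount per proposed edge. A bounded excess from each false edge is therefore visible in $T$, even though no single correlation stands out.

\subsection{Initial estimator}\label{sec:init}

Any candidate computed from the first $n_1$ observations may be used. For the working model $\cK$ we take a variant of the estimator of \citet{CLL11}. Summing over those observations, let
\[
\widehat\Ps=\frac1{n_1p}\sum_k(\Y^{(k)})'\Y^{(k)},\qquad \widehat\Si=\frac1{n_1q}\sum_k\Y^{(k)}(\Y^{(k)})',\qquad \hat t=\frac{\tr(\widehat\Ps)}{q}.
\]
For each $j\in[q]$, let $\hat b_j$ minimize $|\widehat\Ps b-\e_j|_\infty$ subject to $|b|_1\le dM$. This is a linear program. Average the matrix $(\hat b_1,\ldots,\hat b_q)$ with its transpose. Keep entry $(j,l)$ if it is among the $d$ largest in absolute value in both row $j$ and row $l$, with ties broken by a fixed rule, and set the other entries to zero. Call the result $\widehat\Ga$, obtain $\widehat\Om$ from $\widehat\Si$ in the same way, and put
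\begin{equation}\label{eq:K}
\K=\hat t\;\widehat\Om\otimes\widehat\Ga .
\end{equation}

\subsection{FDR control procedure}

Fix $\eta\in(0,1)$, the tolerated probability of rejecting a good candidate. The procedure uses constants $A_1\le A_2\le A_3$ that depend only on $d$, $M$ and $\eta$. They are chosen in this order, each sufficiently large. With $n_*$ as in \eqref{eq:nstar}, set
\[
m=\max\{2,\lceil A_3n_*(r)\rceil\},\qquad L=A_2\,\alpha^{-1}\sqrt{N/r}.
\]
\begin{center}
\fbox{\parbox{0.93\textwidth}{Report $\hE=R$ if the following three conditions hold, and $\hE=\emptyset$ otherwise.\\[3pt]
(a) $\K$ is admissible, $\alpha r\ge A_3$, and $m\le n_2$.\\
(b) $Q\le\alpha r\kappa^2/64$.\\
(c) $T\le A_1\sqrt{rN}$.}}
\end{center}
The two checks take $O(mrN)$ operations.

\begin{remark}\label{rem:local}
For fixed $n$ we also consider a \emph{local procedure}, which omits $T$. It takes $m=n_2$, and reports $R$ if $\K$ is admissible, $m\alpha\kappa^2\sqrt r\ge A_3$, and (b) holds. Otherwise it reports nothing.
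\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Properties of the test statistics}

Honesty requires control of $T$ when $\K$ is wrong and the dependence among the entries is unknown. This is provided by the following inequality, which has no restriction on $m$, $N$ or sparsity.

\begin{proposition}\label{prop:var}
Let $U_1,\ldots,U_N\in\R^m$ be the columns of a matrix with i.i.d.\ centered Gaussian rows, whose covariance matrix has condition number at most $\Lambda$. Let $\hat\varrho_{uw}=\langle U_u,U_w\rangle/(|U_u|_2|U_w|_2)$. For all bounded Borel functions $g_{uw}$,
\[
\Var\Big(\sum_{u<w}g_{uw}(\hat\varrho_{uw})\Big)\le2\Lambda^2\sum_{u<w}\Var\big(g_{uw}(\hat\varrho_{uw})\big).
\]
\end{proposition}

The next result shows that every false edge raises the mean of $Q$ or of $T$.

\begin{proposition}\label{prop:mom}
Let $\Th\in\cP(D,M)$, let $\K$ be a fixed admissible matrix, and let $m,L\ge2$. Let $V=|R\setminus\cE(\Th)|$.
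\begin{enumerate}
\item[(i)] We have $\E Q\ge0$, $\E T\ge0$, and
\[
\Var(Q)\le C\Big(\frac{\E Q}m+\frac r{m^2}\Big),\qquad \Var(T)\le C(rN+L\,\E T).
\]
\item[(ii)] We have
\[
V\le\frac{16\,\E Q}{\kappa^2}+\frac{C\,\E T}{\min\{L,\ D(e^{cm\kappa/D}-1)\}}.
\]
\item[(iii)] Let $a=\|\K-\Th\|_2\le1$. Then $\E Q\le Cra^2$. If $ma^2\le c$, then $\E T\le Cr$. If $a^2\le c\kappa$, then $V\le16\,\E Q/\kappa^2$.
\end{enumerate}
\end{proposition}

By (i) and Chebyshev's inequality, with probability at least $1-\eta$ we have both $\E Q\le2Q+C\sqrt r/(m\eta)$ and $\E T\le 2T+C(\sqrt{rN}+L)/\eta$. Part (ii) then gives an upper confidence bound for the number of false edges in $R$, whether or not the checks are passed.

\subsection{Guarantee on FDR control}

\begin{theorem}\label{th:fdr}
For all $n\ge4$, all $p,q,D,\alpha,\kappa$, and every choice of initial estimator, the procedure satisfies $\FDR\le\alpha$ for every mean and every $\Th\in\cP(D,M)$.
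\end{theorem}

The theorem assumes no relation between $\Th$ and $\cK$, and no lower bound on the nonzero entries of $\Th$.

\subsection{Power analysis}

\begin{theorem}\label{th:power}
There are constants $c,C>0$, depending only on $d,M,\eta$, such that the following hold for every $\Th\in\cP(N,M)$.
\begin{enumerate}
\item[(i)] Suppose that $\K$ is admissible, $\alpha r\ge C$, $n\ge Cn_*(r)$ and $\|\K-\Th\|_2^2\le c\min\{\alpha\kappa^2,1/n_*(r)\}$. Then $\pr(\hE=R\mid\K)\ge1-\eta$.
\item[(ii)] Let $\K$ be given by \eqref{eq:K}, and assume that
\begin{equation}\label{eq:dim}
\min(p,q)\ge\frac{\log N}{\alpha\kappa}.
\end{equation}
Let $\Th_0\in\cK$ and $r_0=|\cE_\kappa(\Th_0)|$. Suppose that $\alpha r_0\ge C$, $n\ge Cn_*(r_0)$ and $\|\Th-\Th_0\|_2^2\le c\min\{\alpha\kappa^2,1/n_*(r_0)\}$. Then $\pr\{\hE\supseteq\cE_\kappa(\Th_0)\}\ge1-\eta-1/N$.
\end{enumerate}
\end{theorem}

Part (ii) covers $\Th=\Th_0$. It also covers, for small $\nu$, the covariance matrices $\Th_0^{-1}+\nu\I$ that \citet{CL19} examined by simulation. Part (i) applies to any other working model that can be fitted accurately. The next theorem is the converse.

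\begin{theorem}\label{th:lower}
For each $\epsilon\in(0,1)$ there is $c>0$, depending only on $d,M,\epsilon$, with the following property. Let $\Th_0=(\theta^0_{uv})$ be any member of $\cP(d,M/2)$ and let $r=|\cE(\Th_0)|$. Suppose that
\[
D\ge4d^2,\qquad \kappa\le\frac1{4M},\qquad r^{-1/2}\le\alpha\le c,\qquad n\le c\,n_*(r).
\]
Let $\hE$ be any procedure with $\FDR\le\alpha$ whenever the mean is zero, $\Th\in\cP(D,M)$ and $\|\Th-\Th_0\|_2\le M^{3/2}\sqrt\kappa$. Then, at mean zero,
\[
\E_{\Th_0}\big|\hE\cap\{uv:0<|\theta^0_{uv}|\le\kappa\}\big|\le\epsilon r.
\]
\end{theorem}

The procedure in Theorem \ref{th:lower} may even depend on $\Th_0$. Suppose that all edges of $\Th_0$ have size at least $\kappa$, and that a fixed proportion have size at most $2\kappa$. In the parameter range above, $n_*(r)$ is then the order of the sample size that is necessary and sufficient for honest discovery of nearly all edges. Sufficiency follows from Theorem \ref{th:power}(i) with $\K=\Th_0$. Under \eqref{eq:dim}, the single procedure based on \eqref{eq:K} attains this order at all such $\Th_0\in\cK$.

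If $r\asymp N$ and \eqref{eq:dim} holds, the first term of \eqref{eq:nstar} dominates, and
\[
n_*(r)\asymp\frac D\kappa\log\Big(1+\frac1{\alpha D}\Big).
\]
In this range the smallest attainable honest level decreases exponentially in $n\kappa$ for bounded $D$, but only like $1/(n\kappa)$ without sparsity.

\subsection{Fixed sample size}

\begin{theorem}\label{th:fixed}
Let $n$ be fixed and let $N\to\infty$.
\begin{enumerate}
\item[(i)] Let $n\ge4$, let $\alpha$ and $\kappa$ be fixed, and let $\log N=o(\min(p,q))$. The local procedure of Remark \ref{rem:local}, with the candidate \eqref{eq:K}, has $\FDR\le\alpha+o(1)$ uniformly over all $\Th\in\cP(N,M)$ within spectral distance $c\sqrt\kappa$ of $\cK$. If $\Th\in\cK$ and $|\cE_\kappa(\Th)|\to\infty$, it reports all of $\cE_\kappa(\Th)$ with probability tending to one.
\item[(ii)] Let the mean be zero. Let $\Th_0\in\cP(d,M/2)$ have $r\to\infty$ edges, all of size at most $\kappa$, where $\kappa$ may vary with $N$. Let $\hE$ be any procedure with
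\begin{equation}\label{eq:cons}
\pr_{\Th_0}\big(\FDP\le\alpha,\ |\hE|\ge r/2\big)\to1 .
\end{equation}
For each $\epsilon\in(0,1)$ there are a constant $C$, depending only on $d,M,\epsilon$, and matrices $\Th\in\cP(C,C)$ with $\|\Th-\Th_0\|_2\le C\sqrt\kappa$, such that
\[
\pr_{\Th}(\FDP\ge1-\alpha-\epsilon)\to1 .
\]
\end{enumerate}
\end{theorem}

Property \eqref{eq:cons} is the kind of guarantee that \citet{CL19} establish under the Kronecker model. Part (ii) shows that no procedure with such a guarantee can be made honest at fixed $n$, for instance by adding a test of separability. The matrices in its proof leave the joint law of all but $\epsilon N$ entries exactly as it is under $\Th_0$.

\subsection{Convergence rate of the initial estimator}

\begin{proposition}\label{prop:init}
Let $\Th\in\cP(N,M)$ and $\Th_0\in\cK$, and suppose that
\[
a_n:=\|\Th-\Th_0\|_2+\sqrt{\frac{\log N}{n\min(p,q)}}\le c.
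\]
With probability at least $1-1/N$, the matrix \eqref{eq:K} is admissible and $\|\K-\Th_0\|_2\le Ca_n$.
\end{proposition}

\section{Discussions and future work}\label{sec:disc}

The Kronecker assumption does two jobs in graph estimation. It pools information across rows and columns, and it excludes hidden neighbors. The first can be checked with four observations when the matrix is large. The second takes order $1/\kappa$ observations at a fixed level, however large the matrix is.

Several questions remain. Our constants are not optimized, and their dependence on $d$ and $M$ is not sharp, so a practical version would need numerical calibration. The procedure accepts or rejects the proposed edges as a whole. This loses nothing in order of magnitude at the working model, but it would be wasteful when the model fails on an identifiable part of the matrix. Finally, we have kept Gaussianity and the eigenvalue bounds, and we do not know how far they can be relaxed.

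\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Lemmas}

We use the following standard facts; see \citet{BLM13}. The Gaussian Poincar\'e inequality states that $\Var f(G)\le\E|\nabla f(G)|_2^2$ for a standard Gaussian vector $G$ and a Lipschitz function $f$. The Efron--Stein inequality states that $\Var(F)\le\sum_u\E\,\Var(F\mid Z_{-u})$ for a function $F$ of independent variables $Z_u$. The Kullback--Leibler divergence satisfies $2\,\mathrm{TV}^2\le\KL\le\chi^2$, and
\begin{equation}\label{eq:klevent}
P_1(A)\log\{1/P_0(A)\}\le\KL(P_1\|P_0)+\log2
\end{equation}
for every event $A$. Finally, let $\varphi_{\Delta}$ be the density of $N(0,\I+\Delta)$. If $\|\Delta\|_2<1$ and $\|\tilde\Delta\|_2<1$, a Gaussian integral gives
\begin{equation}\label{eq:det}
\int\frac{\varphi_\Delta\varphi_{\tilde\Delta}}{\varphi_0}=\det(\I-\Delta\tilde\Delta)^{-1/2}.
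\end{equation}

The first lemma splits white noise off a random matrix. This is a familiar device for functional inequalities; see, e.g., \citet{BB19}.

\begin{lemma}\label{le:split}
Let $U=W+\sigma Z$ be a random matrix. Assume that $Z$ has i.i.d.\ standard normal entries, and that $W$ is an $\ell$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector independent of $Z$. Let $F$ and $F_u$ be bounded Borel functions such that $F-F_u$ does not depend on column $u$. Then
\[
\Var F(U)\le(1+\ell^2/\sigma^2)\sum_u\Var F_u(U).
\]
\end{lemma}

\noindent{\bf Proof.} The function $\bar F(w)=\E F(w+\sigma Z)$ is smooth, with $\nabla\bar F(w)=\sigma^{-1}\E[\{F(w+\sigma Z)-\bar F(w)\}Z]$. Bessel's inequality gives $\|\nabla\bar F(w)\|_{\rm F}^2\le\sigma^{-2}\Var F(w+\sigma Z)$. By the Poincar\'e inequality,
\[
\Var(F)=\E\,\Var(F\mid W)+\Var\bar F(W)\le(1+\ell^2/\sigma^2)\,\E\,\Var(F\mid W).
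\]
Apply the Efron--Stein inequality to the columns of $Z$, given $W$. This yields
\[
\E\,\Var(F\mid W)\le\sum_u\E\,\Var(F\mid W,Z_{-u})=\sum_u\E\,\Var(F_u\mid W,Z_{-u})\le\sum_u\Var(F_u),
\]
which proves the lemma.\qed

\begin{lemma}\label{le:g}
Let $m,L\ge2$. Let $\hat\rho$ be the uncentered sample correlation of $m$ i.i.d.\ centered normal pairs with correlation $\rho\in(-1,1)$. With $g$ as in \eqref{eq:T}, put $G(\rho)=\E_\rho g(\hat\rho)-g_0$. For absolute constants $c,C>0$,
\begin{enumerate}
\item[(i)] $G(\rho)\ge c\min\{L,\ e^{m\rho^2/72}-1\}$;
\item[(ii)] $\Var_\rho\, g(\hat\rho)\le2+2LG(\rho)$;
\item[(iii)] $G(\rho)\le Cm\rho^2$ whenever $m\rho^2\le1$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Decomposing the second vector along the first gives
\[
\hat\rho^2=\frac{(Z+\nu)^2}{(Z+\nu)^2+S},\qquad \nu^2=\frac{\rho^2S'}{1-\rho^2},\quad\nu\ge0,
\]
where $Z\sim N(0,1)$, $S\sim\chi^2_{m-1}$ and $S'\sim\chi^2_m$ are independent. For fixed $\nu,\tau\ge0$, let $\pi(\nu,\tau)=\pr(|Z+\nu|>\tau)-\pr(|Z|>\tau)$. With $\varphi$ the standard normal density,
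\begin{equation}\label{eq:pi}
\partial_\nu\pi(\nu,\tau)=\varphi(\tau-\nu)(1-e^{-2\tau\nu})\ge0 .
\end{equation}
Hence $\hat\rho^2$ is stochastically larger under $\rho$ than under $0$. Under $0$ we have $m\hat\rho^2=\E(Z^2\mid\hat\rho^2)$, so Jensen's inequality gives $\E_0g^2\le\E e^{Z^2/4}=\sqrt2$. The function $2Lg-g^2$ is nondecreasing in $\hat\rho^2$. Therefore $\E_\rho g^2\le\E_0g^2+2LG(\rho)$, which proves (ii).

For (i), put $\mu^2=m\rho^2$ and $\mathcal A=\{S'\ge m/4,\ m/4\le S\le2m\}$. Then $\pr(\mathcal A)\ge c$ for all $m\ge2$, and $\nu^2\ge\mu^2/4$ on $\mathcal A$. We have
\[
G(\rho)=\frac18\int_0^{8\log L}e^{y/8}\{\pr_\rho(m\hat\rho^2>y)-\pr_0(m\hat\rho^2>y)\}\,dy,
\]
and the integrand is nonnegative. For $y\in[1/2,1]$, the difference in braces is $\E\,\pi(\nu,\tau)$ with $\tau^2=yS/(m-y)$, and $\tau^2\in[1/8,4]$ on $\mathcal A$. By \eqref{eq:pi}, $G(\rho)\ge c\min(\mu^2,1)$. This proves (i) when $\mu^2\le1$.

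On $\mathcal A\cap\{Z\ge0\}$ we have $m\hat\rho^2\ge m\mu^2/(\mu^2+8m)\ge\mu^2/9$. Thus $G(\rho)+2\ge\E_\rho g\ge c\min\{L,e^{\mu^2/72}\}$. When $\mu^2>1$ we already know that $G(\rho)\ge c$, so $G(\rho)+2\le CG(\rho)$, and (i) follows.

For (iii), note that $g$ is even. We may therefore compute $\E_\rho g$ under the equal mixture of the $m$-sample laws with correlations $\rho$ and $-\rho$. By the Cauchy--Schwarz inequality and \eqref{eq:det},
\[
G(\rho)^2\le\E_0g^2\cdot\Big\{\frac{(1-\rho^2)^{-m}+(1+\rho^2)^{-m}}2-1\Big\}\le Cm^2\rho^4
\]
when $m\rho^2\le1$.\qed

\medskip
The last lemma is used for the lower bounds. Given a positive definite $\Th_0$, write $\langle f,h\rangle_0=f'\Th_0^{-1}h$, and let $\|\cdot\|_0$ be the associated Euclidean norm. Let $P_{\Th}$ be the law of $n$ centered observations with precision matrix $\Th$.

\begin{lemma}\label{le:plant}
Let $f_1,\ldots,f_J$ be orthonormal for $\langle\cdot,\cdot\rangle_0$. Let $b_1,\ldots,b_J$ be finitely valued random vectors adapted to a filtration $(\mathcal F_t)$. Assume that $\|b_t\|_0<1$ and $\langle b_t,f_{t'}\rangle_0=0$ for all $t,t'$. Then
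\begin{equation}\label{eq:Thb}
\Th_b=\Th_0+\sum_{t=1}^J\Big\{\frac{(f_t-b_t)(f_t-b_t)'}{1-\|b_t\|_0^2}-f_tf_t'\Big\}
\end{equation}
is positive definite, and
\[
\KL(\E P_{\Th_b}\,\|\,P_{\Th_0})\le\sum_{t=1}^J\E\big\{(1-\langle b_t,\tilde b_t\rangle_0)^{-n}-1\big\},
\]
where $\tilde b_t$ is a conditionally independent copy of $b_t$ given $\mathcal F_{t-1}$.
\end{lemma}

\noindent{\bf Proof.} Complete the $f_t$ to an orthonormal basis. For $x\in\R^N$, put $\xi_t=f_t'x$, and let $y$ collect the corresponding coordinates for the other basis vectors. Then $b_t'x=\beta_t'y$ for a vector $\beta_t$ with $|\beta_t|_2=\|b_t\|_0$, and
\[
x'\Th_bx=|y|_2^2+\sum_t\frac{(\xi_t-\beta_t'y)^2}{1-|\beta_t|_2^2}.
\]
So $\Th_b$ is positive definite, and under $\Th_b$
\begin{equation}\label{eq:rep}
\xi_t=\beta_t'y+(1-|\beta_t|_2^2)^{1/2}z_t,\qquad\text{with }(y,z)\text{ standard Gaussian}.
\end{equation}
Now let $y$ and $\xi_t$ denote the values in all $n$ observations. Under the mixture, $y$ has its null law and is independent of $\mathcal F_J$. By the chain rule, the divergence is the sum over $t$ of the expected divergence from $N(0,\I_n)$ of the law of $\xi_t$ given $(y,\xi_1,\ldots,\xi_{t-1})$. By convexity, conditioning also on $\mathcal F_{t-1}$ can only increase each term. After this conditioning, the law of $\xi_t$ is the mixture of \eqref{eq:rep} over the law of $b_t$ given $\mathcal F_{t-1}$.

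Bound its divergence by the $\chi^2$ divergence and integrate over $y$. For one observation, \eqref{eq:det} applies to $(\xi_t,y)$ with $\Delta=\left(\begin{smallmatrix}0&\beta_t'\\ \beta_t&0\end{smallmatrix}\right)$, and gives $(1-\beta_t'\tilde\beta_t)^{-1}$. Taking the $n$th power completes the proof.\qed

\section{Proof of Propositions \ref{prop:var}--\ref{prop:mom} on the test statistics}

\noindent{\bf Proof of Proposition \ref{prop:var}.} Let $\mathbf H$ be the covariance matrix of a row, and put $\sigma^2=\lambda_{\min}(\mathbf H)$ and $\ell^2=\lambda_{\max}(\mathbf H)-\sigma^2$. Then $1+\ell^2/\sigma^2\le\Lambda$. Let $F$ be the whole sum, and let $F_u$ be the sum of the terms that involve $u$. Write $g_{wu}=g_{uw}$. The data matrix has the law of $G(\mathbf H-\sigma^2\I)^{1/2}+\sigma Z$ for independent standard Gaussian matrices $G$ and $Z$. Lemma \ref{le:split} gives
\begin{equation}\label{eq:step1}
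\Var(F)\le\Lambda\sum_u\Var(F_u).
\end{equation}

Fix $u$ and put $h=\mathbf H_{-u,u}/H_{uu}^{1/2}$. The Schur complement $\mathbf H_{-u,-u}-hh'$ has eigenvalues at least $\sigma^2$, so we can define $\mathbf S=(\mathbf H_{-u,-u}-hh'-\sigma^2\I)^{1/2}$. We may write
\[
U_u=H_{uu}^{1/2}G_0,\qquad U_{-u}=G_0h'+G_1\mathbf S+\sigma Z,
\]
where $G_0\in\R^m$, $G_1$ and $Z$ are independent and standard Gaussian. Apply an orthogonal map of $\R^m$ that depends only on $G_0$ and sends it to $|G_0|_2\e_1$. This changes neither the sample correlations nor the conditional law of $(G_1,Z)$. Hence $(\hat\varrho_{uw})_{w\ne u}$ has the law of $(\tilde U_{1w}/|\tilde U_w|_2)_{w\neq u}$, where
\[
\tilde U=W+\sigma Z,\qquad W=|G_0|_2\,\e_1h'+G_1\mathbf S .
\]
The map $(G_0,G_1)\mapsto(|G_0|_2\e_1,G_1)$ is 1-Lipschitz, and $\|hh'+\mathbf S^2\|_2\le\ell^2$. So $W$ is an $\ell$-Lipschitz function of $(G_0,G_1)$. In this representation each term of $F_u$ depends on a single column of $\tilde U$. A second use of Lemma \ref{le:split} gives $\Var(F_u)\le\Lambda\sum_{w\ne u}\Var\, g_{uw}(\hat\varrho_{uw})$. Insert this in \eqref{eq:step1}.\qed

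\medskip
\noindent{\bf Proof of Proposition \ref{prop:mom}.} Admissibility gives $\|\K\|_2\le d^2M$ and $c\le\Var(\varepsilon_{u1})\le C$. Let $\rho_{uw}$ be the correlation of $\varepsilon_{u1}$ and $Y_{w1}$. Let $\delta$ and $\mathbf H$ be the mean and covariance matrix of $\zeta^{(1)}$. Then
\[
\E Q=|\delta|_2^2,\qquad \E T=\sum_{u\in I}\sum_{w\ne u}G(\rho_{uw}),
\]
and every term of the last sum is nonnegative by Lemma \ref{le:g}.

(i) For $z\in\R^R$, the variable $\langle z,\zeta^{(1)}\rangle$ is a constant plus a quadratic form in the first observation, with matrix $\K\mathbf Z\K-\K\,\mathrm{diag}(h)$. Here $\mathbf Z$ is symmetric, with entries $z_{uv}/2$ on $R$ and zero elsewhere, and $h_u=\sum_{v:uv\in R}z_{uv}K_{uv}$. This matrix has Frobenius norm at most $C|z|_2$. Hence $\Var\langle z,\zeta^{(1)}\rangle\le C|z|_2^2$, that is, $\|\mathbf H\|_2\le C$. The variance formula for a U-statistic gives
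\[
\Var(Q)=\frac{4\delta'\mathbf H\delta}m+\frac{2\,\tr(\mathbf H^2)}{m(m-1)}\le C\Big(\frac{\E Q}m+\frac r{m^2}\Big).
\]

For $T$, partition $I$ into at most $d^2$ independent sets of the graph of $\K$. It suffices to bound the variance of the part $T'$ of $T$ in which $u$ ranges over one such set $I'$. Let $J$ be a uniformly random subset of $I'$, independent of the data. For $u\in I'$ and $w\ne u$, the probability $\pi_{uw}=\pr(u\in J,w\notin J)$ is at least $1/4$, and
\[
T'=\E_J\sum_{u\in J,\,w\notin J}\pi_{uw}^{-1}\{g(\hat\rho_{uw})-g_0\}.
\]
For fixed $J$, the vector consisting of $(\varepsilon_{u1})_{u\in J}$ and $(Y_{w1})_{w\notin J}$ is the image of the first observation under
\[
\begin{pmatrix}\mathrm{diag}(K_{uu})_{u\in J}&\K_{J,J^c}\\0&\I\end{pmatrix}.
\]
This matrix and its inverse have norm at most $C$, so Proposition \ref{prop:var} applies with $\Lambda\le C$. By convexity of the variance, Lemma \ref{le:g}(ii) and $|I|\le2r$,
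\[
\Var(T')\le C\sum_{u\in I}\sum_{w\ne u}\Var\, g(\hat\rho_{uw})\le C(rN+L\,\E T).
\]

(ii) Define
\[
\lambda_u=(\bXi\K)_{uu},\qquad \omega_u=\K_u-\lambda_u\Th_u,\qquad B_{uv}=\omega_u'\bXi\omega_v .
\]
Expanding gives $B_{uv}=(\K\bXi\K)_{uv}-(\lambda_u+\lambda_v)K_{uv}+\lambda_u\lambda_v\theta_{uv}$. Comparing with \eqref{eq:Q}, we find
\begin{equation}\label{eq:key}
\delta_{uv}=K_{uv}-\lambda_u\lambda_v\theta_{uv}+B_{uv}.
\end{equation}
If $uv\in R$ and $\theta_{uv}=0$, it follows that $|\delta_{uv}|\ge\kappa/4$ or $|B_{uv}|\ge\kappa/4$. In the second case $\max(B_{uu},B_{vv})\ge\kappa/4$, by the Cauchy--Schwarz inequality. With $I_1=\{u\in I:B_{uu}\ge\kappa/4\}$, we obtain
\begin{equation}\label{eq:V}
V\le16\,\E Q/\kappa^2+d^2|I_1|.
\end{equation}

The vector $\bXi\omega_u=\bXi\K_u-\lambda_u\e_u$ is zero at $u$ and equals $\Cov(\varepsilon_{u1},Y_{w1})$ at $w\ne u$. The support $S$ of $\omega_u$ has at most $D'=D+d^2$ elements, and
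\[
B_{uu}\le|\omega_u|_2\,|(\bXi\omega_u)_S|_2\le(MB_{uu})^{1/2}|(\bXi\omega_u)_S|_2 .
\]
For $u\in I_1$ this gives $\sum_{w\in S\setminus\{u\}}\rho_{uw}^2\ge c\kappa$. A sum of nonnegative terms truncated at $L$ is at least the truncated sum. So Lemma \ref{le:g}(i) and Jensen's inequality give
\[
\sum_{w\ne u}G(\rho_{uw})\ge c\min\Big\{L,\sum_{w\in S\setminus\{u\}}(e^{m\rho_{uw}^2/72}-1)\Big\}\ge c\min\{L,\ D'(e^{cm\kappa/D'}-1)\}.
\]
Since $D\le D'\le(1+d^2)D$, we may replace $D'$ by $D$ after reducing $c$. Sum over $u\in I_1$ and use \eqref{eq:V}.

(iii) We have $\bXi\K_u=\e_u+\bXi(\K_u-\Th_u)$. Hence $|\lambda_u-1|\le Ma$ and $|\bXi\omega_u|_2\le Ma$. It follows that $B_{uu}\le M^3a^2$ and $\sum_{w\ne u}\rho_{uw}^2\le Ca^2$. By \eqref{eq:key}, $|\delta_{uv}|\le Ca$, so $\E Q\le Cra^2$. If $ma^2\le c$, then $m\sum_{w\neq u}\rho_{uw}^2\le1$, and Lemma \ref{le:g}(iii) gives $\E T\le Cr$. If $M^3a^2<\kappa/4$, then $I_1$ is empty, and the last claim is \eqref{eq:V}.\qed

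\section{Proof of Theorems \ref{th:fdr}--\ref{th:power} on FDR control and power}

In this section $c$ and $C$ do not depend on $A_1,A_2,A_3$. Put $x=\alpha^{-1}\sqrt{N/r}$, so that $L=A_2x$. For admissible $\K$ we have $x\ge1/d$. Thus $L\ge2$ if $A_2\ge2d$, and
\begin{equation}\label{eq:nlow}
n_*(r)\ge\kappa^{-1}\log(1+x)\ge c/\kappa .
\end{equation}

\noindent{\bf Proof of Theorem \ref{th:fdr}.} Condition on $\K$. We may assume that (a) holds. Write $V=t\alpha r$. The conditional FDR is $t\alpha\,\pr(\hE=R)$, so it suffices to show that $\pr(\hE=R)\le1/t$ when $t>1$.

We have $m\kappa\ge A_3D\log(1+x/D)$. If $A_3$ is a large enough multiple of $A_2$, Bernoulli's inequality gives
\[
D(e^{cm\kappa/D}-1)\ge D\{(1+x/D)^{cA_3}-1\}\ge cA_3x\ge L .
\]
By Proposition \ref{prop:mom}(ii), either $\E Q\ge V\kappa^2/32$ or $\E T\ge cLV$.

In the first case the threshold in (b) is at most $\E Q/2$. Since $m\alpha\kappa^2\sqrt r\ge A_3$, we also have $m\,\E Q\ge A_3t\sqrt r/32$. For large $A_3$, Chebyshev's inequality and Proposition \ref{prop:mom}(i) give
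\begin{equation}\label{eq:caseQ}
\pr\{\text{(b) holds}\}\le C\Big\{\frac1{m\,\E Q}+\frac r{(m\,\E Q)^2}\Big\}\le\frac C{A_3t}\le\frac1t .
\end{equation}

In the second case $\E T\ge cA_2t\sqrt{rN}$. If $A_2$ is a large enough multiple of $A_1$, the threshold in (c) is at most $\E T/2$. Using $V\ge A_3t$, we obtain
\[
\pr\{\text{(c) holds}\}\le C\Big\{\frac{rN}{(\E T)^2}+\frac L{\E T}\Big\}\le\frac C{A_2^2t^2}+\frac C{A_3t}\le\frac1t
\]
for large $A_2$ and $A_3$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:power}.} The constants in the statement are chosen after $A_1,A_2,A_3$.

(i) By \eqref{eq:nlow}, $m\le CA_3n_*(r)$, so (a) holds. Put $z=\alpha r\kappa^2/128$. The assumption on $\|\K-\Th\|_2$ and Proposition \ref{prop:mom}(iii) give $\E Q\le z$ and $\E T\le Cr\le C\sqrt{rN}$. Since $mz\ge A_3\sqrt r/128$,
\begin{equation}\label{eq:powQ}
\pr(Q>2z)\le C\Big\{\frac1{mz}+\frac r{(mz)^2}\Big\}\le\frac C{A_3}.
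\end{equation}
Next, $\alpha r\ge A_3\ge A_2$ implies $L\le\sqrt{rN}$. Hence $\Var(T)\le CrN$, and $\pr(T>A_1\sqrt{rN})\le C/A_1^2$ for large $A_1$. Both probabilities are at most $\eta/2$ when $A_1$ and $A_3$ are large enough.

(ii) By \eqref{eq:dim}, $\log N/\{n\min(p,q)\}\le\alpha\kappa/n$. In view of \eqref{eq:nlow}, the constants can therefore be chosen so that $a_n^2$ in Proposition \ref{prop:init} is at most any prescribed multiple of $\min\{\alpha\kappa^2,1/n_*(r_0)\}$. On the event of that proposition, $|\K-\Th_0|_\infty\le\kappa/2$. Thus $R\supseteq\cE_\kappa(\Th_0)$ and $r\ge r_0$. Since $n_*$ is decreasing and $\|\K-\Th\|_2\le Ca_n$, part (i) applies.\qed

\section{Proof of Theorem \ref{th:lower} on the lower bound}

Adjacency refers to the graph of $\Th_0$, in which each closed neighborhood has at most $d$ vertices. An \emph{induced matching} is a set of disjoint edges, no two of which are joined by an edge. A greedy coloring partitions any set of edges into at most $2d^2$ induced matchings.

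\medskip\noindent{\it Step 1: reduction.} Let $W=\{uv:0<|\theta^0_{uv}|\le\kappa\}$. Since $\alpha^{-2}\le r\le dN$, we may assume that $N\ge4d$. By splitting each induced matching further, partition $W$ into at most $8d^3$ induced matchings with at most $N/(4d)$ edges each. Put $A=32d^3/\epsilon$ and $\beta=A\alpha$. For small $c$ we have $\beta\le1/2$ and $\alpha\le\epsilon/4$.

Fix one of these matchings $W'$, and give its edges independent Bernoulli$(\beta)$ marks. We shall construct a random matrix $\Th$, always in the class on which $\FDR\le\alpha$, such that the following hold for each $e\in W'$.
\begin{enumerate}
\item[(P1)] Given that $e$ is marked, $\theta_e=0$ with probability at least $1-\epsilon/4$.
\item[(P2)] Given that $e$ is marked, the mixture law of the data has divergence at most $\epsilon^2/8$ from $P_{\Th_0}$.
\end{enumerate}
To see that this suffices, put $\phi_e=1\{e\in\hE\}\,r/\max(r,|\hE|)\in[0,1]$. Then $\FDP\ge r^{-1}\sum_{e\in W'}\phi_e1\{\theta_e=0\}$. Average over $\Th$, and use (P1), (P2) and $2\,\mathrm{TV}^2\le\KL$. This gives
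\[
\alpha\ge\frac\beta r\sum_{e\in W'}(\E_{\Th_0}\phi_e-\epsilon/2).
\]
Summing over the matchings, we get $\sum_{e\in W}\E_{\Th_0}\phi_e\le8d^3r/A+\epsilon r/2=3\epsilon r/4$. Under $\Th_0$ we have $1-r/\max(r,|\hE|)\le\FDP$, so $|\hE\cap W|\le\sum_{e\in W}\phi_e+r\,\FDP$. Taking expectations proves the theorem.

\medskip\noindent{\it Step 2: independent coordinates.} The closed neighborhoods of the endpoints of $W'$ cover at most $N/2$ vertices. Among the other vertices choose an independent set $\mathcal W$ with $N_0\ge N/(2d)$ elements. Call the edges in $W'$ and the vertices in $\mathcal W$ \emph{sites}. For $w\in\mathcal W$ put $f_w=\Th_0\e_w/(\theta^0_{ww})^{1/2}$. For $e=uv\in W'$ put
\[
\varrho_e=\frac{|\theta^0_{uv}|}{(\theta^0_{uu}\theta^0_{vv})^{1/2}},\qquad \gamma_e=\frac{2\varrho_e}{1+\varrho_e},\qquad
f_e=\frac{\Th_0}{\{2(1-\varrho_e)\}^{1/2}}\Big\{\frac{\e_u}{(\theta^0_{uu})^{1/2}}-\frac{\mathrm{sgn}(\theta^0_{uv})\,\e_v}{(\theta^0_{vv})^{1/2}}\Big\}.
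\]
Then $\gamma_e\le\gamma:=M\kappa\le1/4$. Distinct sites are disjoint and nonadjacent. Hence these vectors are orthonormal for $\langle\cdot,\cdot\rangle_0$, and each one vanishes at the vertices of all other sites. Every vertex lies in the support of at most $d$ of them. A direct calculation gives $f_e(u)f_e(v)=-\theta^0_{uv}(1-\varrho_e)/(2\varrho_e)$, that is,
\begin{equation}\label{eq:kill}
\theta^0_{uv}+\Big(\frac1{1-\gamma_e}-1\Big)f_e(u)f_e(v)=0 .
\end{equation}
By assumption, $n$ is at most $2c$ times one of the two terms in \eqref{eq:nstar}. We treat the two cases in turn.

\medskip\noindent{\it Step 3: hidden neighbors.} Suppose that $n\kappa\le2cD\log(1+x/D)$, where $x=\alpha^{-1}\sqrt{N/r}$. Let $c_1\le1/(4d)$ be a small constant depending on $d$ and $\epsilon$, chosen before $c$. Put
\[
s=\big\lfloor\min\{D/(4d^2),\,c_1x\}\big\rfloor .
\]
Since $x\ge\alpha^{-1}d^{-1/2}$, we have $s\ge1$ for small $c$. Since $x\le\sqrt N$, we have $s\le N_0/2$. Also $s\le\min(D,x)$, and either $s\ge D/(8d^2)$ or $s\ge c_1x/2$. In both cases $s\log(1+x/s)$ is at least a constant multiple of $D\log(1+x/D)$. So for small $c$,
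\begin{equation}\label{eq:exps}
e^{2n\gamma/s}-1\le x/s .
\end{equation}

Go through the edges of $W'$ in a fixed order. If $e$ is marked and at least $N_0/2$ vertices of $\mathcal W$ are still unused, draw a uniform set $J_e$ of $s$ unused vertices and put
\[
b_e=(\gamma_e/s)^{1/2}\sum_{w\in J_e}f_w .
\]
Otherwise put $b_e=0$. Let $\Th$ be the matrix \eqref{eq:Thb}, with the sum taken over $e\in W'$.

The sets $J_e$ are disjoint. By \eqref{eq:rep}, the eigenvalues of $\Th_0^{1/2}\Th^{-1}\Th_0^{1/2}$ are therefore of the form $1$ or $1\pm\sqrt{\gamma_e}$. Hence $\Th$ has eigenvalues in $[1/M,M]$, and $\|\Th-\Th_0\|_2\le M\sqrt\gamma=M^{3/2}\sqrt\kappa$. Each vertex is involved in at most $d$ terms of \eqref{eq:Thb}, and each term involves at most $(s+2)d$ vertices. So each row of $\Th$ has at most $d+(s+2)d^2\le D$ nonzero entries. Thus $\Th$ lies in the required class.

If $b_e\ne0$, then $\|b_e\|_0^2=\gamma_e$, and $\theta_e=0$ by \eqref{eq:kill}. By Markov's inequality, the probability that more than $N_0/2$ vertices have been used before $e$ is at most
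\[
2\beta rs/N_0\le4dAc_1\sqrt{r/N}\le4d^{3/2}Ac_1 .
\]
This event is independent of the mark of $e$, so (P1) holds for small $c_1$.

For (P2) we use Lemma \ref{le:plant}. The summand for an edge $e'$ vanishes unless $b_{e'}$ and $\tilde b_{e'}$ are both nonzero. In that case $\langle b_{e'},\tilde b_{e'}\rangle_0=\gamma_{e'}H/s$, where $H$ is the overlap of two independent uniform $s$-subsets of a set with $N'\ge N/(4d)$ elements. Theorem 4 of \citet{H63} shows that convex functions of $H$ have expectation at most that under the Binomial$(s,s/N')$ law. By \eqref{eq:exps},
\[
\E(1-\gamma_{e'}H/s)^{-n}-1\le\E e^{2n\gamma H/s}-1\le e^{4dsx/N}-1\le\frac{8dc_1}{\alpha^2r},
\]
because $4dsx/N\le4dc_1/(\alpha^2r)\le1$. Given that $e$ is marked, both vectors are nonzero with probability at most $\beta^2$ for each $e'\ne e$. The divergence is thus at most
\[
(1+\beta^2r)\frac{8dc_1}{\alpha^2r}\le8dc_1(1+A^2),
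\]
and (P2) holds for small $c_1$.

\medskip\noindent{\it Step 4: unequal edge weights.} Suppose that $n\kappa^2\le2c/(\alpha\sqrt r)$. Put $z_e=-\gamma_e$ if $e$ is marked and $z_e=\beta\gamma_e/(1-\beta)$ otherwise, and let
\[
\Th=\Th_0+\sum_{e\in W'}\Big(\frac1{1+z_e}-1\Big)f_ef_e' .
\]
In the orthonormal coordinates, this only changes the variance of coordinate $e$ from $1$ to $1+z_e$. Since $|z_e|\le\gamma$, the matrix $\Th$ lies in the required class, as in Step 3. By \eqref{eq:kill}, every marked edge has $\theta_e=0$, which gives (P1).

The coordinates remain independent under the mixture. We have $\E z_e=0$, $\E z_e^2\le2\beta\gamma^2$ and $n\gamma^2\le2M^2c\le1$. By \eqref{eq:det} and Taylor's formula, an edge $e'\neq e$ contributes a $\chi^2$ divergence of
\[
\E(1-z_{e'}\tilde z_{e'})^{-n/2}-1\le Cn^2\beta^2\gamma^4,
\]
where $\tilde z_{e'}$ is an independent copy. The edge $e$, which is known to be marked, contributes at most $(1-\gamma^2)^{-n/2}-1\le Cn\gamma^2$. The total divergence is at most $C(A^2c^2+c)$, so (P2) holds for small $c$.\qed

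\section{Proof of Theorem \ref{th:fixed} on fixed sample size}

(i) Let $\Th$ be within $c\sqrt\kappa$ of $\cK$, with $c$ small. By Proposition \ref{prop:init}, for large $N$ and with probability at least $1-1/N$, $\|\K-\Th\|_2^2$ is a small multiple of $\kappa$. Proposition \ref{prop:mom}(iii) then gives $\E Q\ge V\kappa^2/16$. So \eqref{eq:caseQ} applies whenever $V>\alpha r$, and $\FDR\le\alpha+1/N$.

If $\Th\in\cK$, then $\|\K-\Th\|_2\to0$ in probability. With probability tending to one, $\K$ is admissible, $R\supseteq\cE_\kappa(\Th)$, and the conditional mean of $Q$ is at most $z=\alpha r\kappa^2/128$. Since $r\to\infty$, the condition $m\alpha\kappa^2\sqrt r\ge A_3$ eventually holds, and the middle expression in \eqref{eq:powQ} tends to zero.

\medskip
(ii) Here each hidden vertex removes many edges. Constants may depend on $\epsilon$, and $r$ is taken large. Put $\epsilon_1=\epsilon/(6d^2)$ and $k=\lceil2/\epsilon_1\rceil$. Since $\epsilon_1r\le N/d$, the graph of $\Th_0$ has an independent set $\mathcal W$ of size $\lfloor\epsilon_1r\rfloor$. The vectors $f_w=\Th_0\e_w/(\theta^0_{ww})^{1/2}$, $w\in\mathcal W$, are orthonormal for $\langle\cdot,\cdot\rangle_0$.

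Discard the edges that meet the closed neighborhood of $\mathcal W$. There are at most $d^2\epsilon_1r$ of them. Partition the others into at most $2d^2$ induced matchings. For each remaining edge $e=uv$ put
\[
h_e=|\theta^0_{uv}|^{1/2}\{\e_u-\mathrm{sgn}(\theta^0_{uv})\e_v\}.
\]

Go through $\mathcal W$ in a fixed order. At step $w$, take the first matching that has at least $\epsilon_1r$ unused edges, and let $U$ be the set of these edges. Draw $k$ of them uniformly without replacement, and let $a_w$ be the sum of their vectors $h_e$ with independent uniform signs. If no such matching exists, put $a_w=0$. Since $k|\mathcal W|\ge r$, every matching ends with fewer than $\epsilon_1r$ unused edges. So at most $3d^2\epsilon_1r=\epsilon r/2$ edges of $\Th_0$ are discarded or unused.

Put $\sigma_w=(1+\|a_w\|_0^2)^{-1/2}$ and $b_w=\sigma_wa_w$. These vectors vanish on $\mathcal W$, so they are orthogonal to every $f_{w'}$ for $\langle\cdot,\cdot\rangle_0$. The matrix \eqref{eq:Thb} is
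\[
\Th=\Th_0+\sum_{w\in\mathcal W}\big\{(f_w/\sigma_w-a_w)(f_w/\sigma_w-a_w)'-f_wf_w'\big\}.
\]
Let $uv$ be a used edge. Every $f_w$ vanishes at $u$ and $v$. Since the matchings are induced, $a_w(u)a_w(v)$ equals $-\theta^0_{uv}$ at the step that uses $uv$, and is zero at all other steps. Hence $\theta_{uv}=0$.

Each vertex is involved in at most $2d$ terms of the sum, and each term involves at most $d+2k$ vertices. Since $|a_w|_2^2\le2k\kappa$ and $\|a_w\|_0^2\le kM\kappa$, the entries of each term are at most $C\sqrt\kappa$ in absolute value. So $\Th$ has at most $C$ nonzero entries per row, and $\|\Th-\Th_0\|_2\le C\sqrt\kappa$. In the same way $\|\sum_wb_wb_w'\|_2\le C$, and \eqref{eq:rep} gives $\|\Th^{-1}\|_2\le C$. Thus $\Th\in\cP(C,C)$.

We now bound the divergence. Given the past, $\langle b_w,\tilde b_w\rangle_0$ has a symmetric law and absolute value at most $kM/(1+kM)<1$. By Taylor's formula, with constants $C_n$ that depend also on $n$,
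\[
\E(1-\langle b_w,\tilde b_w\rangle_0)^{-n}-1\le C_n\E\langle a_w,\tilde a_w\rangle_0^2=C_n\frac{k^2}{|U|^2}\sum_{e,e'\in U}\langle h_e,h_{e'}\rangle_0^2\le\frac{C_n}{|U|}\le\frac{C_n}{\epsilon_1r}.
\]
Here we used that the $h_e$, $e\in U$, have disjoint supports, so that their Gram matrix has spectral norm at most $M\kappa$. By Lemma \ref{le:plant}, the mixture $P_1=\E P_{\Th}$ satisfies $\KL(P_1\|P_{\Th_0})\le C_n$, uniformly in $N$.

Let $\mathcal A$ be the event that $|\hE\setminus\cE(\Th_0)|\le\alpha|\hE|$ and $|\hE|\ge r/2$. By \eqref{eq:cons}, and by \eqref{eq:klevent} applied to its complement, $P_1(\mathcal A)\to1$. Choose a realization of $\Th$ with $P_{\Th}(\mathcal A)\ge P_1(\mathcal A)$. On $\mathcal A$,
\[
|\hE\cap\cE(\Th)|\le|\hE\setminus\cE(\Th_0)|+|\cE(\Th_0)\cap\cE(\Th)|\le\alpha|\hE|+\epsilon r/2\le(\alpha+\epsilon)|\hE| .
\]
So under this $\Th$ we have $\FDP\ge1-\alpha-\epsilon$ with probability tending to one.\qed

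\section{Proof of Proposition \ref{prop:init} on the initial estimator}

Let $\bar\Ps$, $\bar\Si$ and $\bar t$ be the means of $\widehat\Ps$, $\widehat\Si$ and $\hat t$ under $\Th_0$. They are averages of principal submatrices of $\Th_0^{-1}$, so their eigenvalues lie in $[1/M,M]$. The Kronecker form gives $\Th_0=\bar t\,\bar\Si^{-1}\otimes\bar\Ps^{-1}$. In particular, each column of $\bar\Ga=\bar\Ps^{-1}$ has at most $d$ nonzero entries and $\ell_1$ norm at most $dM$.

Under $\Th$ we have $|\E\widehat\Ps-\bar\Ps|_\infty\le\|\Th^{-1}-\Th_0^{-1}\|_2\le M^2\|\Th-\Th_0\|_2$. Each entry of $\widehat\Ps$ is a quadratic form $G'\mathbf AG$ in a standard Gaussian vector, with $\|\mathbf A\|_2\le M/(n_1p)$ and $\|\mathbf A\|_{\rm F}^2\le M^2/(n_1p)$. The Hanson--Wright inequality \citep{RV13} states that
\[
\pr(|G'\mathbf AG-\tr\,\mathbf A|>y)\le2\exp\{-c\min(y^2/\|\mathbf A\|_{\rm F}^2,\ y/\|\mathbf A\|_2)\}.
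\]
The same reasoning applies to $\widehat\Si$. By a union bound, with probability at least $1-1/N$, the quantities $|\widehat\Ps-\bar\Ps|_\infty$, $|\widehat\Si-\bar\Si|_\infty$ and $|\hat t-\bar t|$ are all at most $y=Ca_n$.

Work on this event. The vector $\bar\Ga_j$ is feasible for the linear program, so $|\widehat\Ps\hat b_j-\e_j|_\infty\le dMy$. Hence $|\bar\Ps\hat b_j-\e_j|_\infty\le2dMy$, and $|\hat b_j-\bar\Ga_j|_\infty\le y':=2d^2M^2y$. Averaging with the transpose preserves this bound.

Suppose that an entry at which $\bar\Ga$ is nonzero is then set to zero. One of its two rows contains $d$ other estimates that are at least as large, and $\bar\Ga$ vanishes at one of them. So the estimate was at most $y'$ in absolute value, and the true entry is at most $2y'$. Therefore $|\widehat\Ga-\bar\Ga|_\infty\le2y'$, and the same bound holds for $\widehat\Om$.

It follows that $|\K-\Th_0|_\infty\le Ca_n$. This symmetric matrix has at most $d^2+d$ nonzero entries per row, so $\|\K-\Th_0\|_2\le Ca_n$. Since $\theta^0_{uu}\ge2/M$ and $|\Th_0|_\infty\le M/2$, the matrix $\K$ is admissible when $a_n\le c$.\qed

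\end{document}
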